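\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Existence of Markov Perfect $\eps$-Equilibria for Nash and Stackelberg Differential Games with Controlled Diffusion and Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
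When the players of a nonzero-sum stochastic differential game control the diffusion coefficient, their Hamilton-Jacobi-Bellman-Isaacs (HJBI) equations are coupled through the Hessians. The system need not be parabolic, and the classical existence theory for feedback equilibria does not apply. This paper proves that a uniformly nondegenerate game with bounded, uniformly continuous coefficients has a time-dependent Markov perfect $\eps$-equilibrium for every $\eps>0$, provided that its static stage games have equilibria and that feedback policies determine the law of the state. If they do not determine the law, the conclusion holds for a suitable selection of Markov solutions. The dimension, the number of players, the number of regimes and the discount rates are arbitrary, and no separability, symmetry or monotonicity is assumed. The result covers mixed Nash equilibria and entropy-regularized feedback Stackelberg equilibria at all temperatures. The proof fixes stage equilibria on dyadic cells, backward in time, wherever the continuation costs are nearly quadratic. Almost everywhere twice differentiability then forces the cells to fill space-time.
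\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
\IEEEPARstart{F}{eedback} equilibria are the standard solution concept for stochastic differential games in which the state is observed. At each instant the players solve a static game whose costs are their Hamiltonians. Simultaneous moves lead to feedback Nash equilibria, and ordered moves lead to feedback Stackelberg equilibria \cite{BH,BCS}. In both cases the values satisfy a coupled system of HJBI equations. The exploratory formulation of reinforcement learning \cite{WZZ}, in which actions are randomized and entropy is rewarded, has recently been extended to both kinds of game \cite{HLXX,Liu}.

If the players control only the drift, the HJBI system is semilinear. Parabolic estimates make the gradients compact, and equilibria follow from fixed point or approximation arguments \cite{Fri,BG,BF,HM}.

Control of the diffusion changes the problem. Each action now depends on the Hessians of the value functions, and these Hessians are not compact. The system has no comparison principle. It can even contain a heat equation running in the wrong direction, however weak the control of the diffusion is (Section \ref{sec:ex}). A similar ill-posedness is known for deterministic games \cite{BS}.

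The available results for controlled diffusion avoid this difficulty. Zero-sum games reduce to a scalar equation with a comparison principle \cite{FS}. Linear-quadratic (LQ) games reduce to Riccati equations \cite{SY,LMW}. For general two-player games, Nash equilibrium payoffs exist in strategies with memory, which detect and punish deviations \cite{BCR}. We know of no general existence theorem in Markov policies, even for approximate equilibria.

\subsection{Main contributions of this paper}
Our starting point is the work of Hu, Li, Xu and Xu \cite{HLXX}. They derive the HJBI system of an entropy-regularized LQ Stackelberg game with regime switching, in which both players control the diffusion. Their verification theorem assumes that the system has a solution, and they propose nonlinear dynamics and more agents as extensions. We address the existence question behind these extensions. The contributions are as follows.
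\begin{itemize}
\item We prove that Markov perfect $\eps$-equilibria exist in every dimension whenever the closed-loop state equation is well posed (Theorem \ref{thm:2}). Well-posedness is what makes the cost a function of the policies. Beyond it and the standing assumptions, nothing is required of the way in which the players act on the noise.
\item Without well-posedness, we construct an $\eps$-equilibrium for a selection of Markov solutions, together with an approximate solution of the HJBI system (Theorem \ref{thm:1}).
\item We introduce a construction that never passes to the limit in a nonlinear function of the Hessian. The approximating policies consist of countably many finite choices, which become constant along a subsequence. The main step is to show that the surviving choices cover almost every point.
\end{itemize}
We use several known tools: the estimates of Krylov and Safonov \cite{Kry,KS}, pointwise differentiability of viscosity solutions \cite{Wang,CKS}, limits of solutions with smoothed coefficients \cite{Kry,Jen}, and the bump construction of Perron's method \cite{Ish}.

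The scope of the result should be stated clearly. The equilibria depend on time, even if the data do not. The coefficients are bounded and the noise is nondegenerate, so the unbounded LQ model of \cite{HLXX} is not a special case. The Stackelberg concept is the stagewise one described by the HJBI system, rather than commitment to a whole policy at time zero.

Section \ref{sec:form} formulates the game and Section \ref{sec:main} states the theorems. Section \ref{sec:alg} gives the construction and proves its convergence. Section \ref{sec:ex} presents an example. The longer proofs are in the appendices.

\section*{Notations}
We write $E=[0,\infty)\times\R^n$. The Euclidean norm and the Lebesgue measure are denoted by $|\cdot|$, and the maximum norm on $\R^n$ by $\|\cdot\|$. The spatial gradient and Hessian are $\nabla$ and $\nabla^2$, and $\mathcal{D}V=(\nabla V_k,\nabla^2V_k)_{k\le N}$. The space $W^{1,2}_{2,\mathrm{loc}}$ consists of functions with one time derivative and two space derivatives in $L^2_{\mathrm{loc}}$. The probability simplex on a finite set $U$ is $\mathcal{P}(U)$. Constants $C$ depend only on the data of the game.

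\section{Formulation and problem}\label{sec:form}
\subsection{The $N$-player game with controlled diffusion}
Let $\alpha$ be a Markov chain on $\cM=\{1,\dots,m\}$ with generator $\Gamma=(q_{ij})$. Player $k\in\{1,\dots,N\}$ takes decisions in a Polish space $\mathbb{A}_k$, and $\mathbb{A}=\prod_k\mathbb{A}_k$. A \emph{Markov policy} is a Borel map $\bmu_k:E\times\cM\to\mathbb{A}_k$. Under a profile $\bmu=(\bmu_1,\dots,\bmu_N)$, the state follows
\begin{equation}\label{sde}
dX_s=b(s,X_s,\alpha_s,\mu_s)\,ds+a(s,X_s,\alpha_s,\mu_s)^{1/2}dW_s,\qquad \mu_s=\bmu(s,X_s,\alpha_s).
\end{equation}
Player $k$ has running cost $r_k$ and discount rate $\rho_k>0$.

\begin{assumption}\label{a:1}
The functions $a,b,r_k$ are Borel on $E\times\cM\times\mathbb{A}$. They are uniformly continuous in $(t,x)$, uniformly in $(i,\mu)$. The matrix $a$ is symmetric, and for some $K\ge1$,
\begin{equation}\label{bounds}
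K^{-1}I\le a\le KI,\qquad |b|\le K,\qquad |r_k|\le K.
\end{equation}
\end{assumption}

\begin{definition}
An \emph{outcome} of $\bmu$ is a Markov family $\mathbb{P}=(\mathbb{P}_{t,x,i})$ of solutions of the martingale problem for $(X,\alpha)$ associated with \eqref{sde}. Its costs are
\[
J_k(t,x,i;\bmu,\mathbb{P})=\e_{t,x,i}\int_t^\infty e^{-\rho_k(s-t)}r_k(s,X_s,\alpha_s,\mu_s)\,ds.
\]
The game is \emph{well posed} if every profile has exactly one outcome. In that case we omit $\mathbb{P}$ from the notation.
\end{definition}

Every profile has at least one outcome, by Lemma \ref{l:limit} below. For $z=(z_k)_{k\le N}$, where $z_k=(p_k,P_k)$ consists of a vector and a symmetric matrix, the \emph{stage game} has costs
\[
H_k(t,x,i,z_k,\mu)=r_k(t,x,i,\mu)+b(t,x,i,\mu)\cdot p_k+\tfrac12\tr\big(a(t,x,i,\mu)P_k\big).
\]

\begin{assumption}\label{a:2}
For each $(t,x,i,z)$, a nonempty set $\cE(t,x,i,z)\subset\mathbb{A}$ of stage equilibria is given. Each of its elements $\mu$ satisfies
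\begin{equation}\label{stage}
H_k(t,x,i,z_k,\mu)\le H_k\big(t,x,i,z_k,(\mu_k',\mu_{-k})\big)\quad\text{for all $k$ and all $\mu_k'\in\mathbb{A}_k$.}
\end{equation}
\end{assumption}

No uniqueness or continuity of $\cE$ is required. With
\[
G_k[\phi](t,x,i)=\sum_{j=1}^m q_{ij}\phi(t,x,j)-\rho_k\phi(t,x,i),
\]
the HJBI system of the game reads
\begin{gather}
\partial_tV_k+H_k\big(t,x,i,(\nabla V_k,\nabla^2V_k),\bmu\big)+G_k[V_k]=0,\qquad k=1,\dots,N,\label{hjb1}\\
\bmu(t,x,i)\in\cE\big(t,x,i,\mathcal{D}V(t,x,i)\big).\label{hjb2}
\end{gather}

\begin{problem}\label{prob}
For a well-posed game and $\eps>0$, find a \emph{Markov perfect $\eps$-equilibrium}. This is a profile $\bmu^*$ such that
\[
J_k(t,x,i;\bmu^*)\le J_k\big(t,x,i;(\bmu_k',\bmu^*_{-k})\big)+\eps
\]
for every player $k$, every Markov policy $\bmu_k'$ and every $(t,x,i)\in E\times\cM$.
\end{problem}

\subsection{Exploratory Nash and Stackelberg games}\label{sec:models}
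Suppose that the players have finite action sets $U_k$, and that Assumption \ref{a:1} holds for pure actions. As in \cite{WZZ,HLXX}, randomization replaces $a$, $b$ and $r_k$ by their averages. A player who uses the distribution $\pi_k$ also pays $\lambda_k\sum_u\pi_k(u)\ln\pi_k(u)$, where $\lambda_k$ is her temperature. This term is bounded. Let $\tilde H_k$ be the resulting Hamiltonian.

\emph{Nash games.} Let $\lambda_k\ge0$ and $\mathbb{A}_k=\mathcal{P}(U_k)$. The function $\tilde H_k$ is continuous, and it is convex in $\pi_k$. Kakutani's theorem gives a stage Nash equilibrium, so both assumptions hold.

\emph{Stackelberg games.} Let $N=2$, $\lambda_1\ge0$ and $\lambda_2>0$. The leader announces $\pi\in\mathbb{A}_1=\mathcal{P}(U_1)$. The follower's decision is a continuous response map $g:\mathcal{P}(U_1)\to\mathcal{P}(U_2)$. These maps form a Polish space $\mathbb{A}_2$ under uniform convergence. The coefficients at $\mu=(\pi,g)$ are those of the pair $(\pi,g(\pi))$. Let $\cE$ consist of the pairs $(\pi^*,g^*)$ with
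\begin{equation}\label{stack}
g^*(\pi)=\arg\min_\gamma\tilde H_2(z_2,\pi,\gamma)\ \ \text{for every }\pi,\qquad
\pi^*\in\arg\min_\pi\tilde H_1\big(z_1,\pi,g^*(\pi)\big).
\end{equation}
The response $g^*(\pi)$ is a Gibbs distribution that depends continuously on $\pi$. Hence $\pi^*$ exists, and both assumptions hold. System \eqref{hjb1}--\eqref{hjb2} is then the time-dependent, nonlinear counterpart of the system (3.1)--(3.2) of \cite{HLXX}.

\section{Equilibrium policies for games with controlled diffusion}\label{sec:main}
We first state the result that needs no uniqueness, and then deduce the solution of Problem \ref{prob}.

\begin{theorem}\label{thm:1}
Let Assumptions \ref{a:1} and \ref{a:2} hold, and let $\eps>0$. There are a profile $\bmu^*$ and bounded H\"older continuous functions $V_1,\dots,V_N$ on $E\times\cM$ with the following properties.
\begin{enumerate}
\item[(i)] For each regime $i$, the map $\bmu^*(\cdot,\cdot,i)$ is constant on each of countably many disjoint open boxes. Their union $O(i)$ has full measure in $E$.
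\item[(ii)] The profile $\bmu^*$ has an outcome $\mathbb{P}^*$ with $J_k(\cdot\,;\bmu^*,\mathbb{P}^*)=V_k$ for all $k$.
\item[(iii)] For every $k$ and every Markov policy $\bmu_k'$, the profile $(\bmu_k',\bmu^*_{-k})$ has an outcome $\mathbb{P}'$ with
\[
J_k\big(t,x,i;(\bmu_k',\bmu_{-k}^*),\mathbb{P}'\big)\ge V_k(t,x,i)-\eps\quad\text{for all }(t,x,i).
\]
\item[(iv)] We have $V_k(\cdot,\cdot,i)\in W^{1,2}_{2,\mathrm{loc}}(O(i))$, and \eqref{hjb1} holds almost everywhere. Outside a subset of $E\times\cM$ of measure at most $\eps$, we have $\bmu^*(t,x,i)\in\cE(t',x',i,z')$ for some $(t',x',z')$ within distance $\eps$ of $(t,x,\mathcal{D}V(t,x,i))$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:alg}.

\begin{theorem}\label{thm:2}
Every well-posed game satisfying Assumptions \ref{a:1} and \ref{a:2} has a Markov perfect $\eps$-equilibrium for every $\eps>0$. In particular, this holds for well-posed Nash and Stackelberg games of the form described in Section \ref{sec:models}.
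\end{theorem}
\begin{proof}
The outcomes in (ii) and (iii) are the only outcomes of their profiles.
\end{proof}

\begin{remark}
In the Stackelberg game, a deviating leader faces the follower's response map. Thus (iii) takes the follower's reaction into account. Part (iv) shows that this reaction is credible. Outside a small set, it is the best response \eqref{stack} to \emph{every} announcement, computed with derivatives within $\eps$ of those of the follower's actual cost $V_2$.
\end{remark}

\begin{remark}\label{r:wp}
Well-posedness concerns only the state equation. For example, it holds if $n=1$, and in any dimension if $a$ is uniformly close enough to a continuous, uniformly elliptic matrix field that does not depend on $\mu$ \cite[Ch.~7]{SV}. Bounded drifts and constant switching rates preserve it. For general measurable diffusion matrices, however, uniqueness can fail \cite{Nad,Saf}. Policies then do not determine costs, and the game is incomplete until outcomes are selected. Theorem \ref{thm:1} provides a selection for which $\bmu^*$ is an $\eps$-equilibrium, much as sharing rules are selected in \cite{SZ}. We do not claim that (iii) holds for every outcome of a deviation.
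\end{remark}

\section{Cell selection algorithm}\label{sec:alg}
\subsection{Preliminary estimates}
A \emph{field} is a Borel triple $c=(a,b,r)$ of functions on $E\times\cM$ satisfying \eqref{bounds}. Each profile defines a field. The operator of a field is $\cL=\partial_t+b\cdot\nabla+\frac12\tr(a\nabla^2)$. We use four published results, stated here for backward equations.

\begin{enumerate}
\item[(F1)] \cite[Sec.~2.3]{Kry} If the drift and covariance of an It\^o process $X$ satisfy \eqref{bounds}, then for every Borel function $f$,
\[
\e\int_t^\infty e^{-\rho_k(s-t)}|f(s,X_s)|\,ds\le C\Big(\int_E|f|^{n+1}\Big)^{1/(n+1)}.
\]
\item[(F2)] \cite{KS} Let $u$ be smooth, with $|u|+|\cL u|\le K'$ on $[t,t+4\varrho^2]\times\R^n$. On $[t,t+\varrho^2]\times\R^n$, it has a H\"older modulus that depends only on $n,K,K'$ and $\varrho$.
\item[(F3)] (\cite{CKS}; see also \cite{Wang}.) Let $u$ be continuous and satisfy, in the viscosity sense,
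\[
\partial_tu+\sup_A\tfrac12\tr(A\nabla^2u)+K|\nabla u|\ge-K',\qquad
\partial_tu+\inf_A\tfrac12\tr(A\nabla^2u)-K|\nabla u|\le K',
\]
where $A$ ranges over $K^{-1}I\le A\le KI$. Then $u$ is parabolically twice differentiable almost everywhere. In particular, for almost every $(t_*,x_*)$ there is a function $T$, the sum of a linear function of $t$ and a quadratic polynomial in $x$, such that
\begin{equation}\label{taylor}
u(t,x)=T(t,x)+o(t-t_*+|x-x_*|^2)\quad\text{as }(t,x)\to(t_*,x_*),\ t\ge t_*.
\end{equation}
\item[(F4)] \cite{KryS} Let $Z_\varrho=[t,t+\varrho^2]\times\{\|x-x'\|\le\varrho\}$ with $\varrho\le1$. Suppose that $a$ has a given modulus of continuity on $Z_{2\varrho}$. Then, with $C$ depending on this modulus, every smooth $u$ satisfies
\[
\frac1{|Z_\varrho|}\int_{Z_\varrho}\big(|\nabla u|^2+|\nabla^2u|^2\big)\le C\Big(\varrho^{-2}\sup_{Z_{2\varrho}}|u|+\sup_{Z_{2\varrho}}|\cL u|\Big)^2.
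\]
\end{enumerate}

Fix a smooth probability density $\chi$ supported in $(0,1)\times\{\|x\|<1\}$. The \emph{$h$-smoothing} of a field $c$ is
\[
\int c(t+ht',x+hx',i)\chi(t',x')\,dt'dx'.
\]
It is a field with bounded derivatives of all orders, and it converges to $c$ almost everywhere as $h\to0$. Its value at time $t$ involves only the values of $c$ at \emph{later} times.

A smoothed field defines a unique switching diffusion. Its costs $V_k$ satisfy $|V_k|\le K/\rho_k$ and are classical solutions of
\begin{equation}\label{lin}
\cL V_k+r_k+G_k[V_k]=0.
\end{equation}
By (F2), the costs of all smoothed fields share one H\"older modulus. We can therefore fix a function $\omega$, with $\omega(\ell)\to0$ as $\ell\to0$, that has the following property. On every set $[t_0-\ell^2,t_0]\times\{\|x-x_0\|\le\ell\}\subset E$, the number $\omega(\ell)$ bounds the oscillation of each such $G_k[V_k]$. It also bounds the oscillations of $a$, $b$ and $r_k$ for each fixed $(i,\mu)$.

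The next lemma is a standard compactness argument \cite[Sec.~2.6]{Kry}. Its proof is recalled in Appendix \ref{app:A}.

\begin{lemma}\label{l:limit}
Suppose that a sequence of smoothed fields converges almost everywhere to the field of a profile $\bmu$. Then $\bmu$ has an outcome whose costs are the pointwise limits of the costs of these fields along a subsequence.
\end{lemma}

\subsection{Algorithm design}
Fix a tolerance $\delta\in(0,1)$ and a default decision $\mu^0\in\mathbb{A}$.

\emph{Cubes.} A \emph{cube} of generation $j\ge1$ has side $\ell=2^{-j}$ and the form
\[
Q=(t_0-\ell^2,t_0)\times\{\|x-x_0\|<\ell/2\},\qquad x_0\in\ell(\mathbb{Z}+\tfrac12)^n,\quad 0<t_0\in4^{-j}\mathbb{Z}\setminus4^{1-j}\mathbb{Z}.
\]
Thus the final time $t_0$ determines the generation. On a given cube we use the coordinates $\tau=t_0-t$ and $y=x-x_0$.

\emph{Cells.} A \emph{cell} $B$ consists of a cube $Q$, a regime $i$, an integer $M$ and polynomials
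\[
\psi_k(x)=v_k+p_k\cdot y+\tfrac12y^TP_ky,\qquad k=1,\dots,N.
\]
The entries of $v_k$, $p_k$ and the symmetric matrices $P_k$ are multiples of $\ell^3$ of absolute value at most $M$. We set $\eta=4^{-M}$ and $w=\eta^4\ell^2$, and require that
\begin{equation}\label{label}
M\ge\delta^{-1}(1+t_0+|x_0|)^{n+2},\qquad \ell+\omega(\ell)\le\eta.
\end{equation}
There are finitely many cells over each pair $(Q,i)$. Note that $Mw\le M\eta\le1/M\le\delta$. The \emph{core} of $B$ is the thin box
\[
O_B=\{\eta w<\tau<w,\ \|y\|<\ell/2\}\subset Q.
\]
For each cell, put $z_B=(p_k,P_k)_{k\le N}$ and fix once and for all a decision $\mu_B\in\cE(t_0,x_0,i,z_B)$.

\emph{The test.} A cell \emph{passes the test} for $V=(V_1,\dots,V_N)$ if
\begin{equation}\label{test}
|V_k(t_0,x,i)-\psi_k(x)|\le\eta w+M(\|y\|-2\ell)_+^2\quad\text{for all }x\in\R^n\text{ and all }k.
\end{equation}

\begin{algorithm}[h!]
\caption{Cell selection at level $J$}\label{alg}
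\begin{algorithmic}
\STATE \textbf{Step 1 (Initial profile):} Set $h_J=2^{-7J}$ and start with the constant profile $\mu^0$. Perform Steps 2 and 3 for the noninteger times $t_0\in4^{-J}\mathbb{Z}\cap(0,J)$, in decreasing order.
\STATE \textbf{Step 2 (Evaluation):} Let $V$ be the costs of the $h_J$-smoothing of the field of the current profile.
\STATE \textbf{Step 3 (Selection):} Consider each regime $i$ and each cube $Q$ with final time $t_0$ and $|x_0|\le J$. Skip $(Q,i)$ if $Q$ meets the core of a cell already accepted in regime $i$. Otherwise, if some cells over $(Q,i)$ pass the test for $V$, accept one such cell $B$ with the smallest $M$. Set the profile equal to $\mu_B$ on $O_B\times\{i\}$.
\STATE \textbf{Step 4 (Output):} Return the final profile $\bmu^J$.
\end{algorithmic}
\end{algorithm}

Let $\cL^J$, $r^J$ and $V^J$ denote the operator, running costs and costs of the $h_J$-smoothing of the field of $\bmu^J$. We record three properties of Algorithm \ref{alg}.

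First, selections made at time $t_0$ or later in the algorithm change the profile only at times before $t_0$. Hence the function tested at time $t_0$ is $V^J(t_0,\cdot,\cdot)$.

Second, every accepted cell has $\eta\ge\ell\ge2^{-J}$, and so
\begin{equation}\label{hJ}
h_J\le\eta w\le\eta\ell/2.
\end{equation}

Third, a skipped cube $Q$ is \emph{contained} in the core that it meets. To see this, mark the parameters of that core with primes. Both $\eta'w'$ and $w'$ are powers of $4$. Since $0<t_0'-t_0<w'$, and $t_0'$ is a multiple of $w'$, we have $\ell^2<w'$. The spatial cubes are therefore nested. In the variable $t_0'-t$, the time interval of $Q$ is a $4$-adic interval that does not start at $0$. If such an interval meets $(\eta'w',w')$, it lies inside it.

\subsection{Convergence of the algorithm}
There are countably many pairs $(Q,i)$, and finitely many possible results of Step 3 for each. The functions $V^J$ are uniformly bounded and equicontinuous. By a diagonal argument, we restrict $J$ to a subsequence along which the result for each pair is eventually constant and $V^J\to V$ locally uniformly.

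Let $\mathcal{B}$ be the set of cells accepted for all large $J$. Within each regime their cores are disjoint. Let $O(i)$ be the union of these cores in regime $i$. Define $\bmu^*=\mu_B$ on the core of each $B\in\mathcal{B}$, in its regime, and $\bmu^*=\mu^0$ elsewhere. Disjointness and \eqref{label} give
\begin{equation}\label{sum}
\sum_{B\in\mathcal{B}}\frac{|O_B|}{M_B}\le C\delta\int_E(1+t+|x|)^{-n-2}\,dt\,dx\le C\delta.
\end{equation}

As $J$ grows, the algorithm might accept smaller and smaller cells, so that few survive in the limit. The following lemma rules this out.

\begin{lemma}\label{l:cover}
For every regime $i$, the set $E\setminus O(i)$ has measure zero.
\end{lemma}
\begin{proof}
By \eqref{lin}, we have $|\cL^JV_k^J|\le C$. Viscosity inequalities are stable under locally uniform limits, so each $V_k(\cdot,\cdot,i)$ satisfies the hypotheses of (F3).

Suppose that $E\setminus O(i)$ has positive measure. Choose a density point $(t_*,x_*)$ of this set, with respect to parabolic cylinders, at which \eqref{taylor} holds for every $V_k(\cdot,\cdot,i)$. Denote the expansions by $T_k$.

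For each $j$, choose a cube $Q$ of generation $j$ with $t_*\le t_0\le t_*+2\ell^2$ and $\|x_0-x_*\|\le\ell$. Expand $T_k(t_0,\cdot)$ around $x_0$, and round its coefficients to multiples of $\ell^3$ to obtain $\psi_k$. By \eqref{taylor} and the boundedness of $V$, as $j\to\infty$,
\begin{equation}\label{flat}
|V_k(t_0,x,i)-\psi_k(x)|\le
\begin{cases}
o(\ell^2),&\|y\|\le3\ell,\\
C_*\|y\|^2,&\|y\|\ge3\ell,
\end{cases}
\end{equation}
where $C_*$ does not depend on $j$.

Fix an integer $M_*>9C_*$ which, for all large $j$, bounds the coefficients of the $\psi_k$ and satisfies the first condition in \eqref{label}. Then $(Q,i,M_*,\psi)$ is a cell for all large $j$. For this cell, $\eta w$ is a fixed multiple of $\ell^2$. Moreover, $(\|y\|-2\ell)^2\ge\|y\|^2/9$ when $\|y\|\ge3\ell$. Hence \eqref{flat} shows that, for large $j$, the cell passes the test for $V$ with a margin of at least $\eta w/2$. The margin tends to infinity with $\|y\|$.

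Fix such a $j$. Since the $V^J$ are uniformly bounded and converge locally uniformly, the cell passes the test for $V^J$ for all large $J$. There are two cases.

If $(Q,i)$ is skipped for all large $J$, then $Q$ lies in an accepted core over one of the finitely many cubes containing $Q$. The results for those cubes are eventually constant, so $Q\subset O(i)$.

Otherwise, a cell over $(Q,i)$ with $M\le M_*$ belongs to $\mathcal{B}$. Its core fills the fraction $(1-\eta)\eta^4$ of $Q$.

In both cases $|Q\cap O(i)|\ge\frac34\,4^{-4M_*}|Q|$. This holds for all large $j$, which contradicts the choice of $(t_*,x_*)$ as a density point.
\end{proof}

We next show that the costs remain close to the polynomials of an accepted cell, whatever is played around it. For a cell $B$ accepted at level $J$ and a player $k$, put
\begin{equation}\label{defu}
\theta=H_k\big(t_0,x_0,i,(p_k,P_k),\mu_B\big)+G_k[V_k^J](t_0,x_0,i),\qquad
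u=V_k^J(\cdot,\cdot,i)-\psi_k-\tau\theta.
\end{equation}

\begin{lemma}\label{l:squeeze}
There is a constant $C_1$, independent of $\delta$, $J$ and $B$, such that for $0\le\tau\le w$,
\begin{align}
|u|&\le C_1M(\eta w+\tau)&&\text{if }\|y\|\le\ell,\label{s1}\\
|u|&\le C_1M\eta w&&\text{if }\|y\|\le(\tfrac12-\eta)\ell.\label{s2}
\end{align}
Moreover, $|\cL^Ju|\le C_1M\eta$ on $R_B=\{2\eta w\le\tau\le w,\ \|y\|\le\frac12(1-\eta)\ell\}$.
\end{lemma}

This estimate controls the gain from a deviation, and it also controls the derivatives of $V$.

\begin{lemma}\label{l:dev}
For every $k$ and every Markov policy $\bmu_k'$, the profile $(\bmu_k',\bmu^*_{-k})$ has an outcome under which the cost of player $k$ is everywhere at least $V_k-C\delta^{1/(n+1)}$.
\end{lemma}

\begin{lemma}\label{l:jet}
Each $V_k(\cdot,\cdot,i)$ belongs to $W^{1,2}_{2,\mathrm{loc}}(O(i))$, and \eqref{hjb1} holds almost everywhere with $\bmu=\bmu^*$. For $B\in\mathcal{B}$ with regime $i$, and for $0<\eps\le1$,
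\[
\big|\{(t,x)\in O_B:\ |\mathcal{D}V(t,x,i)-z_B|>\eps/2\}\big|\le C\eps^{-2}|O_B|/M_B.
\]
\end{lemma}

The proofs of these three lemmas are in Appendices \ref{app:B}, \ref{app:C} and \ref{app:D}.

\begin{proof}[Proof of Theorem \ref{thm:1}]
We may assume that $\eps\le1$. The limit $V$ inherits the bound and the H\"older modulus of the $V^J$. Part (i) is Lemma \ref{l:cover}.

On each core of $\mathcal{B}$, we have $\bmu^J=\bmu^*$ for all large $J$. By Lemma \ref{l:cover}, the smoothed fields of $\bmu^J$ therefore converge almost everywhere to the field of $\bmu^*$. Lemma \ref{l:limit} gives (ii).

For small $\delta$, Lemma \ref{l:dev} gives (iii). By \eqref{sum}, the exceptional sets in Lemma \ref{l:jet} have total measure at most $C\delta/\eps^2$. Also, each point of $O_B$ is within distance $C\ell\le C\delta$ of $(t_0,x_0)$. Thus (iv) holds for small $\delta$, with $(t',x',z')=(t_0,x_0,z_B)$.
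\end{proof}

\section{An illustrative example}\label{sec:ex}
The following Stackelberg game shows that Theorem \ref{thm:2} applies where the HJBI system is not parabolic. The dimension is arbitrary. Let the actions be $u,v\in\{-1,1\}$, let $\lambda_1=\lambda_2=\lambda$, and set
\[
b=0,\qquad a=I+\kappa(u+v)e_1e_1^T,\qquad r_1=f_1(x,i)+\beta v,\qquad r_2=f_2(x,i)+\beta u.
\]
Here $f_1$ and $f_2$ are bounded and uniformly continuous, and $\beta>0$. For small $\kappa>0$ the game is well posed, by Remark \ref{r:wp}.

Put $\xi_k=\kappa\,\partial_{11}V_k/(2\lambda)$. The mean actions in \eqref{stack} are $-\tanh\xi_1$ and $-\tanh\xi_2$. The leader's equation becomes
\[
\partial_tV_1+\tfrac12\tr\nabla^2V_1-\lambda\ln(2\cosh\xi_1)-(\beta+\lambda\xi_1)\tanh\xi_2+f_1+G_1[V_1]=0.
\]
The follower's equation is obtained by exchanging the indices. Linearize both equations at vanishing Hessians and add them. The principal part acting on the sum of the two perturbations is
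\[
\partial_t+\frac12\Big(1-\frac{\beta\kappa}{\lambda}\Big)\partial_{11}+\frac12\sum_{l\ge2}\partial_{ll}.
\]
For $\lambda<\beta\kappa$, the coefficient of $\partial_{11}$ has the wrong sign, and the linearized problem is ill posed in the sense of Hadamard. Nevertheless, Theorem \ref{thm:2} gives a Markov perfect $\eps$-equilibrium for all $\lambda,\eps>0$.

\section{Conclusion}
This paper has proved that well-posed, uniformly nondegenerate Nash and Stackelberg games with controlled diffusion have Markov perfect $\eps$-equilibria in every dimension. When the state equation has several solutions, the same is true after a selection of outcomes. The proof uses the parabolicity of the linear equations for the costs. It does not require parabolicity of the nonlinear system that couples them.

Three questions are not settled here. The first is whether the selection of outcomes can be avoided when weak uniqueness fails. The second is whether time-independent data admit stationary $\eps$-equilibria. The third is when one can take $\eps=0$. In addition, the convergence of Algorithm \ref{alg} is along a subsequence and has no rate, so it should be read as an existence proof rather than a numerical method.

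\appendices
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Lemma \ref{l:limit}}\label{app:A}
Let $\mathbb{P}^\nu$ be the Markov family of the $\nu$th field. By \eqref{bounds}, these laws are tight, locally uniformly in the initial condition.

For a smooth compactly supported $\phi$, consider $u^\nu(t,x,i;s)=\e^\nu_{t,x,i}\phi(X_s,\alpha_s)$ for $t\le s$. This function solves $\cL^\nu u^\nu=-\Gamma u^\nu$. It is Lipschitz in $s$ and satisfies $|u^\nu-\phi|\le C_\phi(s-t)$, uniformly in $\nu$. By (F2), the functions $u^\nu$ are equicontinuous.

Along a subsequence they converge locally uniformly for a countable dense set of $\phi$. By tightness, this extends to all bounded continuous $\phi$. Hence all finite-dimensional distributions converge to those of a Markov family $\mathbb{P}$. Thus $\mathbb{P}^\nu_{t,x,i}\to\mathbb{P}_{t,x,i}$ weakly for every initial condition. Estimate (F1) passes to $\mathbb{P}$ for continuous compactly supported $f$, and hence for Borel $f$.

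Now let $f^\nu\to f$ boundedly and almost everywhere, and let $\Psi$ be a bounded, $\mathbb{P}_{t,x,i}$-almost surely continuous path functional. For $t\le s\le s'$, we have
\[
\e^\nu_{t,x,i}\Big[\Psi\int_s^{s'}f^\nu(t',X_{t'},\alpha_{t'})\,dt'\Big]\longrightarrow
\e_{t,x,i}\Big[\Psi\int_s^{s'}f(t',X_{t'},\alpha_{t'})\,dt'\Big].
\]
Indeed, tightness reduces the claim to a bounded set of states. On that set, approximate $f$ in $L^{n+1}$ by a continuous function, and bound the errors by (F1).

Applied to the generators, this convergence shows that $\mathbb{P}$ solves the martingale problem of $\bmu$. Applied to the discounted running costs, whose tails are uniformly small, it gives convergence of the costs. \hfill$\square$

\section{Proof of Lemma \ref{l:squeeze}}\label{app:B}
By \eqref{lin} and \eqref{defu}, we have $\cL^Ju=-f$, where
\[
f=r_k^J+\cL^J\psi_k+G_k[V_k^J]-\theta.
\]
Clearly $|f|\le CM(1+\|y\|)$ everywhere. By \eqref{hJ}, the smoothing at a point of $R_B$ averages only over $O_B$, where the decision is $\mu_B$. Comparing with the values at $(t_0,x_0)$, we obtain
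\begin{equation}\label{fsmall}
|f|\le CM(\omega(\ell)+\ell)\le CM\eta\quad\text{on }R_B.
\end{equation}
This proves the last assertion of the lemma.

Let $0\le\tau\le w$ and $\|y\|\le\ell$. Let $X$ be the diffusion with operator $\cL^J$ and regime frozen at $i$, started at $(t,x)$. Put $S=\sup_{t\le s\le t_0}\|X_s-x\|$. Since $w\le1$, we have $\e S^2\le Cw$ and $\e S^4\le Cw^2$. It\^o's formula gives
\[
u(t,x)=\e\,u(t_0,X_{t_0})+\e\int_t^{t_0}f(s,X_s)\,ds.
\]
By \eqref{test}, the absolute value of the first term is at most
\[
\eta w+M\,\e(S-\ell)_+^2\le\eta w+M\ell^{-2}\,\e S^4\le\eta w+CM\eta^4w.
\]
The absolute value of the second term is at most $CM\tau$. This proves \eqref{s1}.

Now suppose that $\|y\|\le(\frac12-\eta)\ell$. The event $\{S>\eta\ell/2\}$ has probability at most $Cw/(\eta\ell)^2=C\eta^2$. By the Cauchy-Schwarz inequality, it contributes at most $CM\eta w$ to the second term. On its complement, $(s,X_s)$ lies in $R_B$ except during a time interval of length at most $2\eta w$. By \eqref{fsmall}, this contribution is also at most $CM\eta w$. This proves \eqref{s2}. \hfill$\square$

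\section{Proof of Lemma \ref{l:dev}}\label{app:C}
We have no uniform bound on $\nabla^2V_k^J$ near the boundary of a core. We therefore replace $V_k^J$ on and around each core by a slightly larger explicit function.

\emph{Step 1 (Approximating the deviation).} Enumerate $\mathcal{B}$ as $B_1,B_2,\dots$ and fix $\nu$. Let $F_\nu\subset E\times\cM$ consist of the points in the cores of $B_1,\dots,B_\nu$, in their regimes, at distance at least $1/\nu$ from the boundary of the core. Choose $J=J(\nu)\ge\nu$ in our subsequence so that these cells are accepted at level $J$ and $(n+1)h_J<1/\nu$.

Modify $\bmu^J$ by letting player $k$ use $\bmu_k'$ on $F_\nu$. Let $\cL'$, $r_k'$ and $Z$ be the operator, running cost and cost of player $k$ for the $h_J$-smoothing of the modified field. Then
\begin{equation}\label{same}
\cL'=\cL^J\ \text{ and }\ r_k'=r_k^J\quad\text{outside the cores of }B_1,\dots,B_\nu.
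\end{equation}
On each compact subset of $O(i)$, the modified profile equals $(\bmu_k',\bmu^*_{-k})$ for large $\nu$. By Lemma \ref{l:cover}, the smoothed modified fields converge almost everywhere to the field of that profile. In view of Lemma \ref{l:limit}, it suffices to prove
\begin{equation}\label{goal}
V_k^J\le Z+C\delta^{1/(n+1)}
\end{equation}
with $C$ independent of $\nu$. From now on, $B$ ranges over $B_1,\dots,B_\nu$.

\emph{Step 2 (A bump for each cell).} Define
\[
D_B=\{0\le\tau\le w,\ \|y\|\le(\tfrac12+\eta)\ell\},\qquad
I_B=\{2\eta w\le\tau\le w,\ \|y\|\le(\tfrac12-2\eta)\ell\}.
\]
Then $|D_B\setminus I_B|\le C\eta|O_B|$. Choose smooth functions $\zeta(\tau)$, $\chi_1(y)$ and $\chi_2(y)$ with values in $[0,1]$ such that:
\begin{itemize}
\item $\zeta(0)=0$, $\zeta=1$ for $\tau\ge\eta w$, and $|\zeta'|\le2/(\eta w)$;
\item $\chi_1=0$ for $\|y\|\le(\frac12-2\eta)\ell$, and $\chi_1=1$ for $\|y\|\ge(\frac12-\eta)\ell$;
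\item $\chi_2=0$ for $\|y\|\le\ell/2$, and $\chi_2=1$ for $\|y\|\ge(\frac12+\eta)\ell$;
\item the first and second derivatives of $\chi_1$ and $\chi_2$ are bounded by $C(\eta\ell)^{-2}$.
\end{itemize}
On $D_B$, set
\[
\varphi_B=\psi_k+\tau\theta+2C_1M\big[\eta w(2\zeta-1)+\tau\chi_1-2w\chi_2\big].
\]
We compare $\varphi_B$ with $V_k^J$ in the regime of $B$, using Lemma \ref{l:squeeze}.

On $O_B$ the bracket equals $\eta w+\tau\chi_1$. Apply \eqref{s2} where $\|y\|\le(\frac12-\eta)\ell$, and \eqref{s1} elsewhere. This gives
\begin{equation}\label{above}
\varphi_B>V_k^J\quad\text{on }O_B.
\end{equation}
At $\tau=0$ the bracket is at most $-\eta w$. On the lateral boundary of $D_B$ it is at most $\eta w+\tau-2w$. The latter is less than $-(\eta w+\tau)/2$, because $\eta\le1/4$. Hence \eqref{s1} gives
\begin{equation}\label{below}
\varphi_B<V_k^J\quad\text{at $\tau=0$ and on the lateral boundary of }D_B.
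\end{equation}
It also gives $\varphi_B-V_k^J\le CMw\le C\delta$ throughout $D_B$.

Next consider the residual $\mathcal{R}_B=\cL'\varphi_B+r_k'+G_k[V_k^J]$. Since $w(\eta\ell)^{-2}=\eta^2$, all derivatives of $\varphi_B$ that occur in it are bounded by $CM$. Therefore $\mathcal{R}_B\ge-C_2M$ on $D_B$ for some constant $C_2$.

On $I_B$ the derivatives of the bracket vanish, so $\mathcal{R}_B=r_k'+\cL'\psi_k+G_k[V_k^J]-\theta$. By \eqref{hJ}, the smoothing there averages over points of $O_B$. At such points the decision has the form $(\mu_k',\mu_{B,-k})$. Freezing the coefficients at $(t_0,x_0)$ and using the stage inequality \eqref{stage}, we find
\[
r_k'+\cL'\psi_k\ge H_k\big(t_0,x_0,i,(p_k,P_k),\mu_B\big)-CM\eta.
\]
Thus $\mathcal{R}_B\ge-CM\eta\ge-C\delta$ on $I_B$.

\emph{Step 3 (Summing the errors).} Choose a smooth compactly supported function $f\ge0$ on $E$ such that $f\ge C_2M_B$ on each of the finitely many sets $D_B\setminus I_B$. It can be chosen so that
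\[
\int_Ef^{n+1}\le2\sum_B(C_2M_B)^{n+1}|D_B\setminus I_B|
\le C\sum_BM_B^{n+1}4^{-M_B}|O_B|\le C\delta.
\]
The last inequality follows from \eqref{sum}, because $M^{n+2}4^{-M}$ is bounded. We now have $\mathcal{R}_B\ge-f-C\delta$ on all of $D_B$.

Let $Y\ge0$ be the expected $\rho_k$-discounted integral of $f$ under the smoothed modified field. By (F1), $Y\le C\delta^{1/(n+1)}$. Moreover,
\begin{equation}\label{ZY}
\cL'(Z+Y)+r_k'+f+G_k[Z+Y]=0.
\end{equation}

\emph{Step 4 (Maximum principle).} Let $U(t,x,i)$ be the maximum of $V_k^J(t,x,i)$ and of the values $\varphi_B(t,x)$ for those cells $B$ of regime $i$ with $(t,x)\in D_B$. The function $U$ is upper semicontinuous, and $V_k^J\le U\le V_k^J+C\delta$.

Put $\Lambda=t+(1+|x|^2)^{1/2}$, so that $\cL'\Lambda\le C$. For $\sigma>0$, the function $U-Z-Y-\sigma\Lambda$ attains its maximum $m_\sigma$ at some point $(t,x,i)$.

If $U=V_k^J$ at this point, let $\Phi=V_k^J(\cdot,\cdot,i)$. By \eqref{above}, the point lies outside the cores of $B_1,\dots,B_\nu$. By \eqref{same} and \eqref{lin}, we have $\cL'\Phi+r_k'+G_k[V_k^J]=0$ there.

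Otherwise $U=\varphi_B>V_k^J$ at this point for some $B$, and we let $\Phi=\varphi_B$. By \eqref{below}, the set $D_B$ contains all nearby points whose time is at least $t$.

In either case, $\Phi-Z-Y-\sigma\Lambda$ has a local maximum at $(t,x)$ relative to times at least $t$. Its time derivative is nonpositive, its gradient vanishes and its Hessian is negative semidefinite. Hence $\cL'(\Phi-Z-Y)\le C\sigma$ at this point. Also, in either case,
\[
\cL'\Phi+r_k'+G_k[V_k^J]\ge-f-C\delta.
\]
Subtract \eqref{ZY} and write $d=V_k^J-Z-Y$. We obtain
\begin{equation}\label{Gd}
G_k[d](t,x,i)\ge-C\delta-C\sigma.
\end{equation}
On the other hand, $d(t,x,j)\le m_\sigma+\sigma\Lambda$ for every regime $j$, while $d(t,x,i)\ge m_\sigma+\sigma\Lambda-C\delta$. Consequently,
\[
G_k[d](t,x,i)=\sum_{j\ne i}q_{ij}\big(d(t,x,j)-d(t,x,i)\big)-\rho_kd(t,x,i)\le C\delta-\rho_km_\sigma.
\]
Together with \eqref{Gd}, this gives $m_\sigma\le C(\delta+\sigma)$. Letting $\sigma\to0$, we conclude that $V_k^J\le U\le Z+Y+C\delta$ everywhere. This proves \eqref{goal}. \hfill$\square$

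\section{Proof of Lemma \ref{l:jet}}\label{app:D}
Fix $B\in\mathcal{B}$ with regime $i$. On compact subsets of $O_B$, the coefficients of $\cL^J$ and $r^J$ converge uniformly to those of the constant decision $\mu_B$. For large $J$ they have the modulus of continuity of Assumption \ref{a:1} there. By (F4) and \eqref{lin}, the functions $V_k^J(\cdot,\cdot,i)$ are locally bounded in $W^{1,2}_2$ on $O_B$. They therefore converge weakly in this space, locally, and \eqref{lin} passes to the limit. This proves the first assertion.

Put $\varrho^2=\sqrt\eta\,w$, so that $2\varrho\le\eta\ell$. The set
\[
I'=\{6\sqrt\eta\,w<\tau<w,\ \|y\|<(\tfrac12-2\eta)\ell\}
\]
satisfies $|O_B\setminus I'|\le C\sqrt\eta\,|O_B|$. Cover it, with bounded overlap, by cylinders $Z_\varrho$ such that
\[
Z_{2\varrho}\subset R_B\cap\{\|y\|\le(\tfrac12-\eta)\ell\}.
\]
On each $Z_{2\varrho}$, Lemma \ref{l:squeeze} gives $\varrho^{-2}|u|+|\cL^Ju|\le CM\sqrt\eta$. Also $\nabla^2\psi_k=P_k$ and $|\nabla\psi_k-p_k|\le CM\eta$ there. Applying (F4) and summing over the cylinders and the players, we obtain
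\[
\int_{I'}|\mathcal{D}V^J-z_B|^2\le CM^2\eta\,|O_B|.
\]
By weak lower semicontinuity, the same bound holds for $V$. By Chebyshev's inequality, the exceptional set in the lemma has measure at most
\[
C\big(\sqrt\eta+\eps^{-2}M^2\eta\big)|O_B|\le C\eps^{-2}|O_B|/M,
\]
since $\eta=4^{-M}$. \hfill$\square$

\end{document}
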